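# Sampling Softmax Transformers Exactly in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a text of length $L$ can be sampled from a deep softmax Transformer, with exactly the right distribution, in expected time linear in $L$. The weights are unchanged, and attention need not be sparse or of low rank. The token-wise maps must be analytic, as GELU, SwiGLU, RMSNorm and rotary embeddings are. The cost per token is polynomial in the size of the model, in a condition number that measures error propagation, and in $e^\beta$, where $\beta$ bounds the squared norms of queries and keys.

For $\beta=c\log L$, where a head can single out one token, we use positive random features at a raised temperature. For every $c$, this gives total variation error $\delta$ in time $L^{2-1/(1+2c)}$, up to a factor polynomial in the model size, the condition number and $\log(L/\delta)$. Under the Strong Exponential Time Hypothesis (SETH), no exponent below $2$ works for all $c$. SETH also implies that some models that we sample in $O(L\log L)$ operations need essentially quadratic time to evaluate to $O(\log^2L)$ digits.

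## 1 Introduction and related work

Choromanski et al. (2021) introduced Performers, whose FAVOR+ mechanism uses positive random features to estimate softmax attention in linear time. They aimed for unbiased estimation and for compatibility with pretrained Transformers. FAVOR+ is unbiased for the unnormalized attention matrix of one layer. Normalization introduces bias (Zheng et al., 2022), and later layers can amplify the error. The original experiments needed fine-tuning for this reason. This leaves a basic question: can a linear-time algorithm generate from the *same language model* as a given Transformer?

Known approximations do not answer it. A logit error $\epsilon$ per token guarantees total variation error $O(\epsilon\sqrt L)$ for the text. Making this small with FAVOR+ takes order $L$ features, so the time is again quadratic. Importance sampling (Charikar & Siminelakis, 2017; Zandieh et al., 2023) and coresets (Liberty et al., 2026) also pay a power of $1/\epsilon$. For streaming summaries in high dimension such a power is necessary (J. Chen et al., 2026).

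The polynomial method reaches inverse-polynomial error in time $L^{1+o(1)}$ when the head dimension is $O(\log L)$ and $\beta=o(\log L)$ (Alman & Song, 2023; Liang et al., 2024). Hardness is known for larger logits (Alman & Song, 2023; Haverbeck et al., 2026). Speculative decoding (Leviathan et al., 2023) is exact, but it evaluates the target model and so does quadratic work.

We answer the question by sampling from the model without evaluating it. Our mechanism, *Tempered Random features And Cascaded Estimators* (TRACE), keeps a draft of the hidden states whose accuracy need not improve with $L$. It removes the remaining error in distribution, by following a random path down through the layers. The path branches so rarely that each part of the network is visited $O(1)$ times per token in expectation. This gives:

- an **exact** sampler with **linear** expected running time, polynomial in the dimension (Theorem 2);
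- a **truly subquadratic** sampler for **every** $\beta=O(\log L)$, with cost polylogarithmic in the inverse total variation error (Theorem 3);
- conditional lower bounds showing that neither $\beta$ nor the condition number can be dropped, and that sampling is easier than high-precision evaluation (Theorem 4).

Several ingredients have precedents. Exact simulation from noisy estimates is the subject of Bernoulli factories (Keane & O'Brien, 1994; Nacu & Peres, 2005; Huber, 2016; Dughmi et al., 2017), which F. Chen et al. (2026) apply to diffusion models. Randomized series are a standard way to remove bias (Rhee & Glynn, 2015), and recursions with controlled branching appear in perfect sampling (Anand & Jerrum, 2022). Blanc & Rendle (2018) and Rawat et al. (2019) sample indices through sums of features. We also use delayed acceptance (Christen & Fox, 2005), herding (Y. Chen et al., 2010) and merge-and-reduce (Chazelle & Matoušek, 1996). To our knowledge, the correction of an entire deep attention network and the tempered sampler are new.

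## 2 TRACE mechanism & tempered positive random features

### 2.1 Preliminaries - causal networks

Vector norms are Euclidean. The norm of a tuple of vectors is the largest norm of its members. A *causal network* is a list of gates $g=1,\dots,G$. On a text $x_1,\dots,x_L$ with $L\ge2$, gate $g$ takes a vector value $h^g_t$ at each position $t$. There are three kinds of gate.

- An **input gate** is a function of $(x_t,t)$.
- A **smooth gate** applies a map $f_{g,t}$ to the values at position $t$ of at most three earlier gates $g_i$.
- An **attention gate** reads three earlier gates $q,k,v$ of dimension at most $d$. It outputs $\sum_{j\le t}a_{tj}v_j$, where the probabilities $a_{tj}$ are proportional to $\exp(q_t^\top k_j)$.

The next token has law
$$P(x_{t+1}=y\mid x_{\le t})\propto\exp(u_y^\top h^G_t).$$
We fix a nonempty prompt and write $P$ for the law of its continuation to length $L$.

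Running times count operations on real numbers: arithmetic, comparisons, elementary functions, $\operatorname{erf}$, and uniform or Gaussian draws. Smooth gates are straight-line programs of analytic operations. Let $T$ be the cost, at one position, of all input gates, all smooth gates and the output softmax. Ordinary decoding costs $O(LT+GdL^2)$.

We are given constants $\beta=R^2\ge1$, $M\ge1$, $0<r\le1$ and $\lambda_{g,i}\ge0$ such that the following hold for all texts and positions.

**(A1)** Queries and keys have norm at most $R$. Values and the vectors $u_y$ have norm at most $1$.

**(A2)** If $z$ is the input of a smooth gate, then $f_{g,t}$ extends holomorphically to the complex ball of radius $r$ around $z$, and $\|f_{g,t}-f_{g,t}(z)\|\le M$ there. At real points of this ball, each operation of the program is analytic and $\|\partial_if_{g,t}\|_{\rm op}\le\lambda_{g,i}$.

The unit bounds in (A1) are normalizations, since scale factors can be moved into smooth gates. First-order error propagation is described by
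$$
\sigma_g=\begin{cases}1&\text{input gate},\\ 1+\sum_i\lambda_{g,i}\sigma_{g_i}&\text{smooth gate},\\ 1+\sigma_v+2R(\sigma_q+\sigma_k)&\text{attention gate}.\end{cases}
$$
We define the *condition number* $\kappa$ and the accuracy $\eta$ by
$$
\Lambda=\max_g\sigma_g,\qquad \kappa=\frac{10^5\,GM\beta\Lambda^2}{r^2},\qquad \eta=\frac1\kappa. \tag{1}
$$
We assume there is at least one attention gate. Then $\Lambda\ge R$, so $\kappa\ge\beta^2$.

Consider a fixed multi-head Transformer with bounded embeddings, real-analytic activations, LayerNorm or RMSNorm with a positive stabilizer, and optionally rotary embeddings. It satisfies (A1) and (A2) with constants **independent of $L$**. Indeed, attention forms convex combinations and rotations are isometries, so all gate values stay in fixed compact sets. A real-analytic map has a bounded holomorphic extension near a compact set.

In general $\Lambda$ can be exponential in the depth. It is linear in the depth if the residual branches have uniformly bounded constants and are scaled by the inverse depth.

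### 2.2 Drafts and bounded estimators

A *draft* $\hat h^g_t$ is a run of the network in which only the attention gates are approximated. At such a gate, let $\hat a_{tj}\propto\exp(\hat q_t^\top\hat k_j)$ be the exact softmax weights of the draft queries and keys. The draft is *accurate* at this gate and position if its output $\hat o_t$ satisfies
$$
\|\bar o_t-\hat o_t\|\le\eta/4,\qquad\text{where }\ \bar o_t=\sum_{j\le t}\hat a_{tj}\hat v_j. \tag{2}
$$
A *row sampler* returns an index $j$ with probability exactly $\hat a_{tj}$.

A *$b$-estimator* of a vector is a randomized procedure whose output has that vector as its mean and **always** has norm at most $b$. The draft is held fixed, and every call uses fresh randomness. The sure bound will let us use an estimate as an acceptance probability.

A row sampler gives the unbiased estimate $\hat v_j-\hat o_t$ of $\bar o_t-\hat o_t$, but this estimate is not small. Averaging makes it small only with high probability. The following lemma makes it small always.

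**Lemma 1 (shrinking an estimator).** *Let $X$ be a random vector with $\|X\|\le3$ and $\|\mathbb EX\|\le\eta/4$, where $\eta\le1/2$. Then $\mathbb EX$ has an $\eta$-estimator that uses $O(\eta^{-3}\log(1/\eta))$ samples of $X$, and as many vector operations, in expectation.*

### 2.3 How to pass an estimator through a deep network

Debiasing a nonlinear gate takes several independent estimates of its inputs. Doing so at every gate would cost exponentially in the depth. However, the nonlinear terms are of second order in the draft error. We can therefore estimate them rarely, with a large weight. The linear term needs only one call to one input.

**Lemma 2 (cascaded estimators).** *Let $\hat z$ be a tuple of at most three real vectors. Let $f$, given by an analytic program of length $T_f$, be holomorphic on the ball of radius $\rho$ around $\hat z$. Assume $\|f-f(\hat z)\|\le M_0$ on this ball and $\|\partial_if(\hat z)\|_{\rm op}\le\lambda_i$. Suppose $z_i-\hat z_i$ has a $b_i$-estimator, with $b_i\le b_0\le\rho/22$. Then for $0<\gamma<1$, the vector $f(z)-f(\hat z)$ has an estimator with bound*
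$$
\max\left\{\frac{\sum_i\lambda_ib_i}{1-\gamma},\ \frac{9M_0b_0^2}{\gamma\rho^2}\right\}. \tag{3}
$$
*In expectation it makes at most $1+6\gamma$ calls to the input estimators and does $O(T_f)$ other work.*

With $\gamma$ of order $1/G$, these overheads multiply to a constant over the whole network.

### 2.4 Tempered positive random features

Rejection sampling from uniform proposals is a row sampler of cost $O(de^{2\beta})$. For larger $\beta$, we use FAVOR+ to propose keys from a flatter distribution. For a large absolute constant $C$, set
$$
\alpha=\frac{2\beta}{2\beta+\log L},\qquad\theta=1-\alpha,\qquad \nu=6\big(1+2\sqrt{\beta+1}\big),\qquad \ell=\log\frac{2GL}{\delta},
$$
$$
m=\lceil C\nu\ell L^\alpha\rceil,\qquad n=\lceil1600\,\nu L^\alpha\rceil .
$$
This choice balances two costs, since $e^{2\theta\beta}=L^{1-\theta}=L^\alpha$.

Each attention gate has $\lceil C\ell\rceil$ independent *banks*. A bank consists of independent standard Gaussian vectors $\omega_1,\dots,\omega_m$, with features
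$$\phi_i(x)=\exp\big(\sqrt\theta\,\omega_i^\top x-\theta\|x\|^2/2\big).$$
For a row $t$ and a bank, write
$$
w_j=e^{\hat q_t^\top\hat k_j},\qquad Z=\sum_{j\le t}w_j,\qquad K_j=\frac1m\sum_{i=1}^m\phi_i(\hat q_t)\phi_i(\hat k_j),\qquad S=\sum_{j\le t}K_j .
$$
The Gaussian moment generating function gives $\mathbb EK_j=w_j^\theta$ (Choromanski et al., 2021, Lemma 1).

We store the prefix sums $\sum_{j\le t}\phi_i(\hat k_j)$ for all $i$ and $t$. A *proposal* chooses $i$ proportionally to $\phi_i(\hat q_t)\sum_{j\le t}\phi_i(\hat k_j)$, and then $j\le t$ proportionally to $\phi_i(\hat k_j)$. Positivity makes this possible, and $j$ has law $K_j/S$. After $O(md)$ preparation, which also yields $S$, each proposal takes two binary searches.

When a row is created, each bank draws $n$ proposals and computes $\hat Z$, the average of $Sw_j^\alpha$ over them. We store $\tilde Z=2\nu\cdot\operatorname{median}(\hat Z)$, with the median taken over banks. To sample from the row, repeat this **round** until it returns an index:

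1. Choose a bank uniformly.
2. Draw at most $n$ proposals, stopping when one passes a test with success probability $(w_j/\tilde Z)^\alpha$.
3. If a proposal passed, return it with probability $w_j^\theta/(\nu K_j)$.

The factors that depend on $j$ multiply to $K_j\cdot w_j^\alpha\cdot w_j^\theta/K_j=w_j$, so the error of the random features cancels. The expensive quantity $K_j$ is computed only once per round.

## 3 Theoretical results

Proofs are in Appendix B. The first theorem reduces exact sampling to approximation at the fixed accuracy $\eta$.

**Theorem 1 (correcting a draft).** *Suppose the draft is accurate at all attention gates and positions up to $t$, and that these rows have samplers of expected cost at most $\tau$. Then a token can be drawn exactly from $P(\cdot\mid x_{\le t})$ in expected time*
$$O\big(T+G(\tau+d)\kappa^3\log\kappa\big).$$
*In the same time one obtains a bounded unbiased estimate of any true hidden state $h^g_j$ with $j\le t$.*

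The token-wise cost $T$ is multiplied only by an absolute constant. An accurate draft can be maintained deterministically, which gives our main result.

**Theorem 2 (exact sampling in linear time).** *Under (A1) and (A2), a text with law exactly $P$ can be generated, token by token, in expected time*
$$O\big(L\,(T+Gd\,\kappa^4e^{4\beta})\big),$$
*including the processing of the prompt. In particular, every fixed Transformer of the kind described in Section 2.1 has an exact sampler with expected time $O(L)$.*

A head needs $\beta=\Omega(\log L)$ to put constant weight on one of $L$ tokens, and then $e^{4\beta}$ can exceed $L$. Tempered features cover this range.

Call a bank *safe* for a row if $K_j\ge w_j^\theta/\nu$ for all $j\le t$. Put $Z'=\sum_{j\le t}K_jw_j^\alpha$, and call the bank *typical* if
$$
S\le20Z^\theta L^\alpha,\qquad Z'\le20Z,\qquad \frac Z{2\nu}\le\hat Z\le20Z. \tag{4}
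$$
A row is *good* if all banks are safe and more than half are typical.

**Lemma 3 (tempered row sampler).** *Fix $L$ queries and keys of squared norm at most $\beta+1$, independent of the banks. With probability at least $1-\delta/(2G)$, all rows are good. In a good row, the sampler of Section 2.4 is exact and has expected cost $O(\beta^2d\ell L^\alpha)$.*

**Theorem 3 (sampling with logarithmic logits).** *Assume (A1) and (A2), and let $0<\delta<1/2$. One can generate, token by token, a text whose law $Q$ satisfies $Q(x)\ge(1-\delta)P(x)$ for every $x$. In particular, $d_{\rm TV}(P,Q)\le\delta$. The expected time is*
$$O\Big(L\,\big(T+Gd\,\kappa^5\,L^{2\beta/(2\beta+\log L)}\log^2(GL/\delta)\big)\Big).$$

Suppose $T,d,\kappa$ and $\log(1/\delta)$ are $L^{o(1)}$. The time is then $L^{1+o(1)}$ for $\beta=o(\log L)$, and
$$L^{2-\frac1{1+2c}+o(1)}\qquad\text{for }\beta=c\log L.$$
The guarantee concerns the whole text, although the same features are reused on tokens that they helped to generate.

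The last theorem gives limits. It concerns randomized word-RAM algorithms whose inputs have $\operatorname{polylog}L$ bits per number.

**Theorem 4 (lower bounds).** *Assume SETH for randomized algorithms, and fix $\varepsilon>0$. None of the following can be done in time $O(L^{2-\varepsilon})$ for all networks with $T,G,d\le\operatorname{polylog}L$:*

*(a) sampling within total variation $1/4$, when $\kappa\le\operatorname{polylog}L$ and $\beta\le c\log L$, for a suitable $c=c(\varepsilon)$;*

*(b) computing all next-token probabilities along a given text to additive error $\exp(-\log^2L)$, when $\beta=1$ and $\kappa=O(1)$;*

*(c) sampling within total variation $1/4$, when $\beta=1$ and $\kappa$ is unrestricted.*

By (a), the optimal exponent tends to $2$ as $c\to\infty$, as the exponent in Theorem 3 does. The networks in (b) have $T,d=O(\log L)$, so Theorem 2 samples them exactly in $O(L\log L)$ operations.

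## 4 Conclusion

A draft of fixed accuracy, together with the ability to sample its attention rows, is enough to generate exactly from a softmax Transformer. This gives linear time for every fixed analytic model. Positive random features extend the method to logarithmic logits, in subquadratic time and with arbitrarily small error.

The results are asymptotic, the constants are large, and we report no experiments. The upper bounds count real operations rather than bit operations. The algorithms store the draft at all positions, and Theorem 3 also stores the prefix sums. ReLU, greedy decoding and top-$k$ truncation are not covered. We do not determine the optimal exponent for a given $c$, or whether Theorem 3 can be made exact.

## 5 Broader impact

**Compatibility with pretrained models:** An exact sampler preserves every distributional property of the generated text. Evaluations of the original model therefore remain valid without fine-tuning.

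**Research on efficient attention:** Theorem 1 accepts any draft and any row sampler. Improvements to either carry over to lossless generation.

# Appendix

## A Main algorithm: TRACE

For $t=1,\dots,L-1$:

1. Compute and store $\hat h^1_t,\dots,\hat h^G_t$. At attention gates, use the summaries of B.4 for Theorem 2, or the sample averages of B.6 for Theorem 3.
2. If $x_{t+1}$ belongs to the prompt, move to the next position.
3. Propose $y$ with probability proportional to $\exp(u_y^\top\hat h^G_t)$.
4. Draw $E$ from the $\tfrac12$-estimator of $\exp\big(u_y^\top(h^G_t-\hat h^G_t)\big)-1$ constructed in B.3.
5. With probability $(1+E)/2$, set $x_{t+1}=y$. Otherwise return to step 3.

Steps 3–5 use fresh randomness and never modify the draft.

## B Theoretical results

### B.1 Proof of Lemma 1

We use Theorem 1 of Huber (2016). Given $D>1$, $0<\epsilon<1$ and a coin of unknown bias $p$ with $Dp\le1-\epsilon$, it simulates a coin of bias exactly $Dp$ with at most $9.5D/\epsilon$ expected tosses. Its other work is constant per toss in expectation.

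Let $\bar X$ be the mean of $N$ independent copies of $X$. Then $\mathbb E\|\bar X-\mathbb EX\|\le3/\sqrt N$, and changing one sample moves $\bar X$ by at most $6/N$. The bounded differences inequality gives
$$
\mathbb P\big[\|\bar X-\mathbb EX\|>3/\sqrt N+s\big]\le e^{-Ns^2/18}. \tag{5}
$$
Call $\bar X$ *large* if $\|\bar X\|>\eta/2$. For a suitable $N=O(\eta^{-2}\log(1/\eta))$, this has probability $p\le\eta/12$. Put $D=6/\eta$, so that $Dp\le1/2$. Do one of the following, each with probability $1/2$.

- Draw $\bar X$. Return $0$ if it is large, and $2\bar X$ otherwise.
- Simulate a coin of bias $Dp$. On tails return $0$. On heads draw fresh copies of $\bar X$ until one is large, and return $2\bar X/D$.

The output has norm at most $\eta$. Its mean is
$$
\mathbb E[\bar X\mathbf 1_{\text{not large}}]+p\,\mathbb E[\bar X\mid\text{large}]=\mathbb EX,
$$
where the second term is absent if $p=0$. The simulated coin uses at most $19D$ copies of $\bar X$ in expectation. The final loop contributes at most $Dp\cdot p^{-1}=D$ more. The total is $O(DN)$ samples. ∎

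### B.2 Proof of Lemma 2

Put $\Delta=z-\hat z$. Each component is the mean of its estimator, so $\|\Delta\|\le b_0$. Expand
$$f(z)-f(\hat z)=\sum_{k\ge1}F_k[\Delta,\dots,\Delta],$$
with $F_k$ symmetric and $k$-linear. Cauchy's estimate on complex lines gives $\|F_k[y,\dots,y]\|\le M_0(\|y\|/\rho)^k$. Polarization loses a factor of at most $k^k/k!\le e^k$. Hence
$$
\|F_k[y^1,\dots,y^k]\|\le M_0(e/\rho)^k\prod_s\|y^s\|.
$$

Let $\Sigma=\sum_i\lambda_ib_i$, and put $\pi_k=7\gamma\,8^{1-k}$ for $k\ge2$. These numbers sum to $\gamma$. The estimator is as follows.

- With probability $1-\gamma$, choose $i$ with probability $p_i=\lambda_ib_i/\Sigma$, draw an estimate $E_i$ of $\Delta_i$, and return $\partial_if(\hat z)E_i/((1-\gamma)p_i)$. If $\Sigma=0$, return $0$ instead.
- With probability $\pi_k$, draw $k$ independent estimates $E^1,\dots,E^k$ of the whole tuple $\Delta$, and return $F_k[E^1,\dots,E^k]/\pi_k$.

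The first output has norm at most $\Sigma/(1-\gamma)$. Since $8eb_0\le\rho$, the second has norm at most
$$
\frac{M_0}{56\gamma}\Big(\frac{8eb_0}\rho\Big)^k\le\frac{64e^2}{56}\cdot\frac{M_0b_0^2}{\gamma\rho^2}\le\frac{9M_0b_0^2}{\gamma\rho^2}.
$$
By independence and multilinearity, the mean is the Taylor series above. The expected number of calls is at most
$$1-\gamma+3\sum_{k\ge2}k\pi_k=1-\gamma+\tfrac{45}7\gamma\le1+6\gamma.$$

The vector $k!\,F_k[E^1,\dots,E^k]$ is the coefficient of $\epsilon_1\cdots\epsilon_k$ in $f(\hat z+\sum_s\epsilon_sE^s)$. Compute it by running the program over $\mathbb R[\epsilon_1,\dots,\epsilon_k]/(\epsilon_1^2,\dots,\epsilon_k^2)$. A product in this algebra costs $O(3^k)$. A unary operation is evaluated by its Taylor polynomial of degree $k$, at cost $O(k3^k)=O(4^k)$. The expected work is therefore $O\big(T_f(1+\sum_k4^k\pi_k)\big)=O(T_f)$. ∎

### B.3 Proof of Theorem 1

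Set
$$\gamma=\frac1{8G},\qquad b_g=\eta\sigma_g\Big(1+\frac1G\Big)^g,\qquad b=e\eta\Lambda.$$
Then $\eta\le b_g\le b$. By (1) and the choice of $\gamma$,
$$
b\le\frac r{10^4GR},\qquad\frac{b^2}\gamma\le\frac{\eta r^2}{1600MR^2},\qquad(1-\gamma)^{-3}\le1+\frac1G. \tag{6}
$$
The first inequality ensures $b_0\le\rho/22$ in every use of Lemma 2 below.

**Claim.** *If (2) holds at all attention gates up to $g$ and all positions up to $t$, then $h^g_t-\hat h^g_t$ has a $b_g$-estimator. In particular, $\|h^g_t-\hat h^g_t\|\le b$.*

The claim does not depend on the cost of the row samplers. We prove it by induction on $g$, for all positions at once. At an input gate the error is zero.

**Smooth gates.** The draft input is within $b\le r/2$ of the true input. Apply Lemma 2 with $\rho=r/2$, $M_0=2M$ and $b_0=b$. The first term of (3) is at most $b_g$ by the definition of $\sigma_g$. The second is $72Mb^2/(\gamma r^2)\le\eta$ by (6).

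**Attention gates.** By induction and (A1),
$$
\|\hat q_t\|,\|\hat k_j\|\le R+b\le\sqrt{\beta+1},\qquad\|\hat v_j\|\le1+b\le2. \tag{7}
$$
These bounds use accuracy only at earlier gates. Accuracy at the present gate gives $\|\hat v_j-\hat o_t\|\le2+3b\le3$.

For $j\le t$, define functions of $(q,k,v)$ by
$$
\chi_j=e^{q^\top k-\hat q_t^\top\hat k_j},\qquad A_j=\chi_j-1,\qquad B_j=(\chi_j-1)(\hat v_j-\hat o_t)+\chi_j(v-\hat v_j).
$$
Both $A_j$ and $B_j$ vanish at $(\hat q_t,\hat k_j,\hat v_j)$. Evaluate them at the true values $(q_t,k_j,v_j)$, and put
$$
A=\sum_j\hat a_{tj}A_j,\qquad B=\sum_j\hat a_{tj}B_j+(\bar o_t-\hat o_t)=\sum_j\hat a_{tj}\chi_j(v_j-\hat o_t).
$$
The true weights are $a_{tj}=\hat a_{tj}\chi_j/(1+A)$. Therefore
$$
h^g_t-\hat o_t=\frac B{1+A}. \tag{8}
$$

On the complex ball of radius $\rho=1/(5R)$ around $(\hat q_t,\hat k_j,\hat v_j)$, the exponent in $\chi_j$ has modulus at most $2\rho(R+b)+\rho^2<1$. Thus $|A_j|$ and $\|B_j\|$ are at most $6$ there. At the center, their derivatives in $q$ and in $k$ have norm at most
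$$(2+3b)(R+b)\le2R(1+3b)\le\frac{2R}{1-\gamma},$$
and their derivatives in $v$ have norm at most $1$.

Put $\Sigma=b_v+2R(b_q+b_k)$. Then $\Sigma\ge\eta$ and $\Sigma+\eta\le b_g/(1+1/G)$. Apply Lemma 2 to $A_j$ and to $B_j$ with $b_0=b$. The second term of (3) is $1350R^2b^2/\gamma\le\eta$. So each has an estimator with bound $\Sigma/(1-\gamma)^2$.

To estimate $A$, draw $j$ with the row sampler and estimate $A_j$. To estimate $B$, do the same with $B_j$ and add an $\eta$-estimator of $\bar o_t-\hat o_t$. Lemma 1 supplies the latter, applied to $X=\hat v_j-\hat o_t$ with $j$ drawn by the row sampler. The estimators of $A$ and $B$ both have bound $(\Sigma+\eta)/(1-\gamma)^2\le2b$.

Finally, apply Lemma 2 to the right side of (8) at $(A,B)=(0,0)$, with $\rho=1/2$, $M_0=1$ and $b_0=2b$. The derivative in $A$ is zero and the derivative in $B$ is the identity. The resulting bound is
$$
\max\Big\{\frac{\Sigma+\eta}{(1-\gamma)^3},\ \frac{144b^2}\gamma\Big\}\le b_g .
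$$
This proves the claim. Adding the draft value to the estimator gives the stated estimate of a hidden state.

**Cost.** A call at gate $g$ makes at most $(1+6\gamma)^2$ expected calls to earlier gates. Let $c_g$ bound its other expected work, uniformly over positions. At a smooth gate, $c_g$ is a constant times the cost of that gate. At an attention gate, $c_g=O((\tau+d)\kappa^3\log\kappa)$.

Let $C_g$ be the largest expected total cost of a call at any gate up to $g$ and any position up to $t$. Since calls use fresh randomness,
$$C_g\le c_g+(1+6\gamma)^2C_{g-1}.$$
Hence $C_G\le e^{3/2}\sum_gc_g=O(T+G(\tau+d)\kappa^3\log\kappa)$.

**The token.** Apply Lemma 2 to $h\mapsto\exp(u_y^\top(h-\hat h^G_t))$, with $\rho=1$, $M_0=2$ and $\lambda_1=1$. By (6), this gives the $\frac12$-estimator required in Appendix A. One trial of steps 3–5 outputs $y$ with probability proportional to
$$
\exp(u_y^\top\hat h^G_t)\cdot\tfrac12\exp\big(u_y^\top(h^G_t-\hat h^G_t)\big)=\tfrac12\exp(u_y^\top h^G_t).
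$$
Trials are independent, and each succeeds with probability at least $1/4$. So the accepted token has the required law, and the expected cost is at most four times that of one trial. ∎

### B.4 Proof of Theorem 2

We build a draft that always satisfies (2). By induction on the gates, we may assume (7).

**Reduction to a Hilbert-space mean.** Let $\Phi(x)=(x^{\otimes s}/\sqrt{s!})_{s\ge0}$, so that $\langle\Phi(x),\Phi(y)\rangle=e^{x^\top y}$. The vectors
$$\zeta_j=\frac{\Phi(\hat k_j)\otimes(1,\hat v_j)}{\sqrt5\,e^{(\beta+1)/2}}$$
lie in the unit ball, and each inner product between them costs $O(d)$.

Suppose a convex combination $\sum_{j\le t}p_j\zeta_j$ is within $\epsilon$ of $t^{-1}\sum_{j\le t}\zeta_j$. Contracting with $\Phi(\hat q_t)$ shows that
$$
(D,U)=\frac1t\sum_jw_j(1,\hat v_j)\qquad\text{and}\qquad(D',U')=\sum_jp_jw_j(1,\hat v_j)
$$
differ by at most $\sqrt5\,\epsilon e^{\beta+1}$. Set $\hat o_t=U'/D'$. Since $\|\hat o_t\|\le2$ and $D\ge e^{-\beta-1}$,
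$$
\|\bar o_t-\hat o_t\|=\frac{\|U-U'+(D'-D)\hat o_t\|}D\le7\epsilon e^{2\beta+2}.
$$
Thus $\epsilon=\eta e^{-2\beta-2}/28$ gives (2).

**Compression.** Take a convex combination $\mu$ of $N$ points in the unit ball, and let $s\le N$. Choose $y_1,\dots,y_s$ successively among these points, with repetition allowed, so that
$$\Big\langle y_i-\mu,\ \sum_{i'<i}(y_{i'}-\mu)\Big\rangle\le0.$$
This is possible because the weighted average of the left side over all candidates is zero. It follows that $\|\sum_i(y_i-\mu)\|^2\le4s$. The average of the $y_i$ is therefore within $2/\sqrt s$ of $\mu$. Using the Gram matrix, the procedure costs $O(N^2d)$.

**Summaries.** Put $s=\lceil64/\epsilon^2\rceil$ and $s_i=s(i+1)^4$. Each completed dyadic block of $2^i$ positions receives two summaries.

- For $i=0$, the *long summary* is the point itself. For $i\ge1$, it is the equal mixture of the long summaries of the two halves, compressed to $s_i$ points if it has more.
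- The *short summary* is the long summary, compressed to $s$ points if it has more.

The mean of a short summary differs from the mean of its block by at most
$$\frac2{\sqrt s}+\sum_{i\ge1}\frac2{\sqrt{s_i}}\le\frac4{\sqrt s}\le\frac\epsilon2 .$$
All summaries together cost
$$
O\Big(d\sum_i\frac L{2^i}\min\{2^i,s_i\}^2\Big)=O(Lds\log^4s),
$$
as one sees by splitting the sum where $2^i$ passes $s\log^4s$.

The prefix $[1,t]$ is a disjoint union of dyadic blocks of distinct lengths. Discard those shorter than $\epsilon t/8$. They contain fewer than $\epsilon t/4$ positions, so the mean changes by at most $\epsilon/2$. Mix the short summaries of the remaining $O(\log(1/\epsilon))$ blocks in proportion to their lengths. This is the required convex combination, and it yields $\hat o_t$ in time $O(ds\log s)$.

**Total cost.** We have $s=O(\kappa^2e^{4\beta})$ and $\log s=O(\beta+\log\kappa)=O(\sqrt\kappa)$. The draft therefore costs $O(L(T+Gd\kappa^4e^{4\beta}))$.

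For the row sampler, propose $j\le t$ uniformly and accept with probability $w_je^{-\beta-1}$. This is exact, with $\tau=O(de^{2\beta})$. Theorem 1 now applies after every prefix, and its cost fits within the same bound. Every token has the correct conditional law, so the text has law $P$. ∎

### B.5 Proof of Lemma 3

**Safety.** Fix a row, a bank and $j\le t$. Put $z=\sqrt\theta(\hat q_t+\hat k_j)$. Then
$$
\phi_i(\hat q_t)\phi_i(\hat k_j)=w_j^\theta e^{\omega_i^\top z-\|z\|^2/2},\qquad\frac{\|z\|^2}2\le2\theta(\beta+1)\le\alpha\log L+2 .
$$
A standard Gaussian exceeds $u\ge0$ with probability at least $e^{-u^2/2}/(\sqrt{2\pi}(1+u))$. So the event $\omega_i^\top z\ge\|z\|^2$ has probability at least $2e^{-\|z\|^2/2}/\nu$.

By Chernoff's bound, at least $me^{-\|z\|^2/2}/\nu$ of these events occur, except with probability $e^{-C\ell/30}$. Each contributes at least $w_j^\theta e^{\|z\|^2/2}/m$ to $K_j$, which gives $K_j\ge w_j^\theta/\nu$. For large $C$, a union bound shows that all banks are safe in all rows, except with probability at most $\min\{\delta/(4G),1/20\}$.

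**Typicality.** Concavity gives $\mathbb ES=\sum_jw_j^\theta\le Z^\theta L^\alpha$. Unbiasedness gives $\mathbb E\hat Z=\mathbb EZ'=Z$. By Markov's inequality, each of the three upper bounds in (4) fails with probability at most $1/20$.

For the lower bound, condition on a safe bank with $S\le20Z^\theta L^\alpha$. For a proposal $j$, let
$$Y=Sw_j^\alpha\cdot\frac{w_j^\theta}{\nu K_j}.$$
Then $0\le Y\le Sw_j^\alpha\le20ZL^\alpha$ and $\mathbb EY=Z/\nu$. The estimate $\hat Z$ is at least the average of $n$ independent copies of $Y$. Chebyshev's inequality gives
$$\mathbb P\Big[\hat Z<\frac Z{2\nu}\Big]\le\frac{80\nu L^\alpha}n\le\frac1{20}.$$

A bank is therefore typical with probability at least $3/4$. The banks are independent, so by Hoeffding's inequality more than half are typical in a given row, except with probability $e^{-C\ell/8}$. A union bound over rows proves the first assertion.

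**Exactness.** In a good row, $Z\le\tilde Z\le40\nu Z$. Together with safety, this shows that both acceptance probabilities are at most $1$. Given the bank, and given that some proposal passes step 2, that proposal has law $K_jw_j^\alpha/Z'$. Step 3 then returns $j$ with probability $w_j/(\nu Z')$. Hence a successful round returns $j$ with probability $w_j/Z$, whichever bank it used.

**Cost.** In a safe bank, $Z'\ge Z/\nu$. If the bank is also typical, a proposal passes step 2 with probability
$$\frac{Z'}{S\tilde Z^\alpha}\ge\frac1{800\nu^2L^\alpha}.$$
Some proposal thus passes with probability at least $1-e^{-2/\nu}\ge1/\nu$. Step 3 then succeeds with probability $Z/(\nu Z')\ge1/(20\nu)$. So a round succeeds with probability at least $1/(40\nu^2)$.

A round costs $O(md+n(d+\log(mL)))=O(\nu^2d\ell L^\alpha)$. Since $\nu^2=O(\beta)$, the stated bound follows. ∎

### B.6 Proof of Theorem 3

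Use the tempered row sampler. Let $\hat o_t$ be the average of $\lceil C\kappa^2\ell\rceil$ values $\hat v_j$ drawn with it. Each attention gate and position has two *conditions*: the row is good, and (2) holds. Until a condition fails, all operations are well defined by B.3. If an undefined operation is requested, the algorithm stops and completes the text arbitrarily.

**The law of the text.** Let $\xi$ consist of the banks and of separate random tapes, one per gate and position, used to compute $\tilde Z$ and $\hat o_t$. Steps 3–5 of Appendix A use other randomness.

Fix a complete text $x$, and build its draft from $\xi$ gate by gate. The inputs of gate $g$ depend only on $x$ and on the randomness of earlier gates. They are therefore independent of the banks and tapes of gate $g$. If all earlier conditions hold, these inputs satisfy (7). By Lemma 3 and (5), some condition at gate $g$ then fails with probability at most $\delta/G$. So the set $\mathcal G_x$ of those $\xi$ for which all conditions hold along $x$ has probability at least $1-\delta$.

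Fix $\xi\in\mathcal G_x$. By causality, once the algorithm has produced $x_{\le t}$, its draft agrees with the one just built. By Theorem 1, its next token is $x_{t+1}$ with probability $P(x_{t+1}\mid x_{\le t})$. Multiplying over $t$ and averaging over $\xi$,
$$
\mathbb P[\text{the output is }x\text{ and no condition fails}]\ge P(x)\,\mathbb P[\mathcal G_x]\ge(1-\delta)P(x).
$$
This is the asserted bound on $Q$. Summing over $x$ also shows that a condition fails during the actual run with probability at most $\delta$.

**Time before a failure.** At one attention gate and position, the expected costs are:

- $O(\beta d\ell^2L^\alpha)$ for the prefix sums and $\tilde Z$;
- $O(\kappa^2\beta^2d\ell^2L^\alpha)$ for the draft output;
- $O(\kappa^3\log\kappa\cdot\beta^2d\ell L^\alpha)$ for this gate's share of the correction.

Since $\beta^2\le\kappa$, the expected time until the run ends or a condition first fails is at most
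$$W=O\big(L(T+Gd\kappa^5\ell^2L^\alpha)\big).$$

**Time after a failure.** All conditions can be verified directly in total time $V=O(GL^2\ell md)=O(LW)$. Once the algorithm has run for $V$ steps, let it verify all past conditions, and from then on each new one as it arises. It stops if one is false.

This does not change the output of a run without failures, and it at most doubles the time of such a run. A run with a failure takes at most $2V$ steps beyond its ordinary work before that failure. The expected total time is therefore $O(W+\delta V)$. Running the algorithm with $\delta/L$ in place of $\delta$ makes this $O(W)$, and changes $\ell$ only by a constant factor. ∎

### B.7 Proof of Theorem 4

We use two consequences of SETH. For every $\varepsilon'>0$ there are constants $C_0$ and $\mu>0$ for which neither of the following problems has a randomized $O(N^{2-\varepsilon'})$ algorithm. The input is $a_1,\dots,a_N,b_1,\dots,b_N\in\{0,1\}^D$, with $D=\lceil C_0\log N\rceil$.

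- Decide whether $a_i^\top b_j=0$ for some $i,j$ (Williams, 2005).
- Approximate the least Hamming distance $\operatorname{dist}(a_i,b_j)$ within a factor $1+\mu$ (Rubinstein, 2018).

We may assume $\varepsilon<1/2$, and we take $\varepsilon'=\varepsilon/2$.

All our networks have $L=2N+1$, a prompt of length $N+1$, and vocabulary $\{0,1\}$ with $u_0=0$ and $u_1=1$. The input gates are tables indexed by position. Position $j\le N$ has query $0$, value $1$ and a key encoding $b_j$. Position $N+i$ has key $0$, value $0$ and a query encoding $a_i$. If $s_{ij}$ is the logit between these two positions, the attention output at $N+i$ is
$$o_i=\frac{S_i}{S_i+i},\qquad S_i=\sum_{j\le N}e^{s_{ij}}.$$
Rounding all constants toward zero to $O(\log^2N)$ bits does not affect the estimates below.

**(a)** We adapt the reduction of Alman & Song (2023). It suffices to distinguish, for each integer $0\le u\le D$, least distance at most $u$ from least distance greater than $(1+\mu)u$.

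For a small constant $c_0>0$ and $u\le c_0\log N$, a Hamming ball of radius $u$ has at most $\sqrt N$ points. Enumeration then takes time $N^{3/2+o(1)}$.

For larger $u$, set
$$s_{ij}=2\log N-\frac5{\mu c_0}\big(\operatorname{dist}(a_i,b_j)-u\big).$$
Using $\pm1$ encodings and one extra coordinate, this is an inner product of vectors of squared norm $O(\log N)$. If $a_i$ has a partner within distance $u$, then $S_i\ge N^2$ and $o_i\ge1-1/N$. If all distances exceed $(1+\mu)u$, then $o_i\le S_i\le N^{-2}$ for every $i$.

Let the last gate output $4(2o_i-1)\log N$. Then $\kappa\le\operatorname{polylog}N$. With probability $1-o(1)$, the continuation contains a $1$ in the first case and no $1$ in the second. A sampler with total variation error $1/4$ distinguishes the cases with error $1/4+o(1)$. Majority votes over $O(\log D)$ runs for each $u$ then contradict the second hardness statement.

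**(b)** For $s=0,\dots,D$, let $z_s=1-s/(2D^2)$. Use keys $b_j/\sqrt D$ and queries $\sqrt D(\log z_s)a_i$. Their norms are at most $1$, because $|\log z_s|\le1/D$. Let the attention gate be the last gate. Then $\beta=1$ and $\kappa=O(1)$.

Now $S_i$ is the value at $z_s$ of the polynomial
$$S_i(z)=\sum_jz^{a_i^\top b_j}.$$
Its degree is at most $D$, and its constant coefficient counts the vectors $b_j$ orthogonal to $a_i$.

The next-token probability is the logistic function of $o_i\in[0,N/(N+1)]$. Knowing it to error $e^{-\log^2L}$ gives $S_i(z_s)=io_i/(1-o_i)$ to error $O(N^2e^{-\log^2L})$. Lagrange interpolation expresses $S_i(0)$ through these $D+1$ values, with coefficients of modulus at most
$$(2D^2)^D=e^{O(\log N\log\log N)}.$$
The total error is $o(1)$. So $D+1$ evaluations recover all the integers $S_i(0)$, contradicting the first hardness statement.

**(c)** Place the $D+1$ attention gates from (b) side by side. At position $N+i$, use smooth gates to compute each $io_i/(1-o_i)$, perform the interpolation, and output $2(2S_i(0)-1)\log N$. At the other positions let these gates output $0$. Condition (A2) holds with $r=1/(2N+2)$, and still $\beta=1$.

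With probability $1-o(1)$, the continuation contains a $1$ exactly when an orthogonal pair exists. A sampler with total variation error $1/4$ would again contradict the first hardness statement. ∎
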